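# Autoregressive Spectral Estimates That Fail at Every Order: A Borderline Gaussian Series and the Exact Growth of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Politis (2021) proved that the Yule–Walker autoregressive (AR) estimators of the spectral density and of the $n\times n$ autocovariance matrix are consistent for a class of short-range dependent series. We determine how far their dependence condition can be relaxed on the power scale. We construct a causal Gaussian series with a continuous, strictly positive spectral density, whose autocovariances and physical dependence measures are $O(t^{-\vartheta})$ for every $\vartheta<1$. For this series the two estimators are inconsistent, in supremum and operator norm respectively, under every rule for choosing the order, data-dependent or not. Any $\vartheta>1$ rules out such an example.

For densities only required to lie between two given positive constants, we also find how fast the error can grow at all orders at once. A positive nondecreasing sequence $R_p$ is a lower bound for the uniform error of the AR($p$) approximation, for one such density and all large $p$, if and only if $\sum_p p^{-2}R_p^{2/\nu}<\infty$. Here $\nu$ is an explicit function of the ratio of the two constants. For Gaussian data, corresponding bounds hold for the estimators at orders up to $n^{2/3}$.

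**Keywords:** Autoregressive approximation, Order selection, Covariance matrix estimation, Orthogonal polynomials

## 1 Introduction

Suppose that $X_1,\dots,X_n$ come from a centered stationary series with autocovariances $\gamma_k$. The objects to be estimated are

$$f(\lambda)=\frac1{2\pi}\sum_k\gamma_ke^{ik\lambda}\qquad\text{and}\qquad\Gamma_n=[\gamma_{|i-j|}]_{i,j=1}^n .$$

A fitted AR($p$) model supplies an estimator of each. Berk (1974) studied the first, and McMurry and Politis (2015, Rejoinder) introduced the second.

Wang and Politis (2021) showed that both are consistent when $f$ is continuous and positive, $p\to\infty$, and $p=O(n^\gamma)$ with $\gamma<1/3$. They also assume that the physical dependence measures $\delta_q(t)$ of Wu (2005) satisfy $\sum_{t\ge m}\delta_q(t)=O(m^{-\beta})$ for some $q>4$ and $\beta>1/2$. For decay like $t^{-\vartheta}$, this means $\vartheta>3/2$.

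For Gaussian data, the competing banded and tapered estimator of McMurry and Politis (2010) needs no decay condition: continuity of $f$ is enough (Remark 3). One might expect the same of the AR estimators, provided the order is well chosen. We show that this is false. As soon as $\vartheta<1$, there is a series for which even an oracle cannot find a good order among $0,1,\dots,n-1$. The exponent $1$ is best possible.

The closest earlier work concerns Steklov's problem on the size of orthonormal polynomials; the AR($p$) spectral density is, up to a constant, the reciprocal squared modulus of such a polynomial. Rakhmanov (1979) showed that the polynomials can be unbounded for a weight bounded below, and Aptekarev, Denisov and Tulyakov (2016) found the sharp rate in that class. Ambroladze (1991) obtained unboundedness for a continuous positive weight. Denisov (2016) gave upper and lower power bounds for weights bounded on both sides, crediting the upper bounds to Nazarov.

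Those lower bounds hold along a subsequence of degrees, or for a weight that changes with the degree. They leave open whether the bad orders can be avoided, which is the question that matters for order selection. We know of no earlier weight, bounded above and below, for which divergence holds along the full sequence. For Fourier partial sums, which are linear in the function, examples that defeat every subsequence go back to Menshov (1944) and Busko (1970). Our construction is in their spirit, but it must also handle the nonlinearity of the Yule–Walker equations and sampling noise at orders up to $n-1$.

Section 2 defines the estimators and the examples. Section 3 treats the AR approximation without sampling error. Section 4 treats the estimators and contains the main result, Theorem 3. Section 5 is a discussion, and the proofs are in the Appendices.

## 2 Construction of the estimators and of the examples

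Put $\hat\gamma_k=n^{-1}\sum_{t=1}^{n-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X)$. For $0\le p<n$, let $\hat f_p$ be the spectral density of the Yule–Walker AR($p$) fit, and let $\hat\Gamma_{n,p}$ be its $n\times n$ autocovariance matrix. Using $\gamma_k$ in place of $\hat\gamma_k$ gives the AR approximation $f_p$. With $\rho$ denoting the operator norm,

$$\rho(\hat\Gamma_{n,p}-\Gamma_n)\le2\pi\|\hat f_p-f\|_\infty .\tag{1}$$

Thus lower bounds for the matrix estimator pass to the spectral estimator, and upper bounds pass the other way.

Fix $0<F_1<F_2$, and let $\mathcal F$ be the class of even measurable $f$ with $F_1\le f\le F_2$. Write $w=2\pi f$, $a=2\pi F_1$, $b=2\pi F_2$, and always $N=p+1$. Define $\tau\in(0,\pi/2)$ and $\nu\in(0,1)$ by

$$\tan\tau-\tau=\frac{\pi a}{b-a},\qquad \nu=1-\frac{2\tau}{\pi}.\tag{2}$$

A *profile* is one of the following even $2\pi$-periodic functions $W$ with values in $[a,b]$. Its Fourier coefficients are denoted by $W_k$, and its *strength* $\sigma\in(0,1/2)$ is defined by $W_1=W_0\sin\pi\sigma$.

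- The *cosine profile* is $W(x)=\frac{a+b}2(1+2\sin(\pi\sigma)\cos x)$, for any sufficiently small $\sigma$.
- The *step profile* equals $b$ for $|x|<\tau$ and $a$ for $\tau\le|x|\le\pi$. By (2), $W_0=(b-a)\tan(\tau)/\pi$ and $W_1=(b-a)\sin(\tau)/\pi$, so $\sigma=\nu/2$.

In both cases $|W-W_0|\le C\sigma$ and $\cos\pi\sigma\ge c>0$, with constants depending only on $a,b$.

Take integers $m\ge1$ and $L\ge2$, and a positive integer multiple $h$ of $\pi/m$ with $Lh\le1$. We say that $w$ contains a *packet* on the arc $|\lambda-\lambda_0|\le Lh$ if, on that arc,

$$w(\lambda)=W\Big(m(\lambda-\lambda_0)-\frac{s\pi}2\Big),\qquad s=\begin{cases}+1,&|\lambda-\lambda_0|<h,\\-1,&\text{otherwise.}\end{cases}\tag{3}$$

The packet *serves* $N$ if $|N-m|\le1/(L^2h)$. It is a localized form of the classical Lebesgue–Fejér building block $\sin m|\lambda|$, with two phase reversals instead of one.

Now take integers $L_j\to\infty$ and reals $\Lambda_j\to\infty$ such that

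$$\sum_j2^{-j}L_j^3\Lambda_j^2<\infty .\tag{4}$$

*Generation* $j$ consists of packets with $L=L_j$ and a common profile. Their frequencies $m$ run through $[2^j,2^{j+1})$, starting at $2^j$, in steps of $\lceil2^j/(L_j^2\Lambda_j)\rceil$. For each $m$, let $h$ be the largest multiple of $\pi/m$ not exceeding $2^{-j}\Lambda_j$. For large $j$:

- $h\ge2^{-j-1}\Lambda_j$;
- every $N\in[2^j,2^{j+1})$ is served by some packet of the generation;
- the arcs of the generation have total length at most $4\cdot2^{-j}L_j^3\Lambda_j^2$.

By (4), all generations from some index onward fit disjointly inside $(1,2)$. We place them there, put $w=(a+b)/2$ on the rest of $[0,\pi]$, and extend $w$ evenly. Then $f=w/2\pi\in\mathcal F$.

## 3 Divergence of the AR-based spectral approximation

Let $p\ge1$, and let $v$ be an integrable, almost everywhere positive weight on the unit circle. Write $\Gamma_k(v)$ for its $k\times k$ Toeplitz matrix. Let $\varphi$ be its orthonormal polynomial of degree $p$ with respect to $v\,d\lambda/2\pi$, and put

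$$M_p(v)=\max_\lambda|\varphi(e^{i\lambda})|^2,\qquad g=|\varphi|^{-2}.$$

Then $g=2\pi f_p$ when $v=w$. Likewise $g=2\pi\hat f_p$ when $v$ is the periodogram $\hat w=\sum_{|k|<n}\hat\gamma_ke^{ik\lambda}$. To cover both cases, we assume only that

$$\text{the eigenvalues of }\Gamma_{2N}(v)\text{ lie in }[1/\Omega,\Omega].\tag{5}$$

The first lemma says that a deep trough in an AR spectrum comes with a comparably high peak.

**Lemma 1.** *Under (5), there are $c,C>0$ depending only on $\Omega$ such that, for every $n\ge N$,*

$$cM_p(v)\le\|g\|_\infty\le CM_p(v),\qquad\rho(\Gamma_n(g))\ge c\min\{M_p(v),\,n/N\}.$$

The next lemma is the core of the paper. One packet forces a trough at every order that it serves, whatever the rest of $w$ looks like. The perturbations $e_0$ and $e$ will later represent bias and sampling noise.

**Lemma 2.** *Suppose that $a\le w\le b$ and that $w$ contains a packet of strength $\sigma$ serving $N$. Let $\ell$ be an integer with $1/h\le\ell\le N/4$. Let $v$ satisfy (5) and have the same Fourier coefficients for $|k|\le p$ as $w+e_0+e$, where $e$ is a trigonometric polynomial of degree at most $p$.*

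*Let $e'$ collect the terms of $e$ with $0\le k\le p-\ell$, and $e''$ those with $-\ell\le k<0$ or $p-\ell<k\le p$. Assume that $e_0,e,e',e''$ are bounded by $\Omega$, and that the mean of $|e|^2+|e'|^2$ over each arc of length $2\pi/\ell$ is at most $\eta^2$. If $L\ge L_0$, then*

$$M_p(v)^{-1/2}\le C\Big[(\ell h)^{-\sigma}+\eta+\frac{\|e_0\|_\infty+\|e''\|_\infty+\eta^2}{\sigma}\Big],\tag{6}$$

*where $L_0$ and $C$ depend only on $a,b,\Omega$.*

A Gaussian series with $f\in\mathcal F$ has a Wold representation $X_t=\sum_{k\ge0}\psi_k\epsilon_{t-k}$ with i.i.d. standard normal $\epsilon_t$. Its dependence measure $\delta_q(t)$ is a constant multiple of $|\psi_t|$ for each $q$.

**Theorem 1.** *For each $0<\mu<1$ there is an $f\in\mathcal F$ with the following properties.*

*(i) $|f(\lambda)-f(\lambda')|\le C\,|\log|\lambda-\lambda'||^{-\mu}$ whenever $|\lambda-\lambda'|\le1/2$.*

*(ii) $|\gamma_t|+|\psi_t|=O(t^{-\vartheta})$ for every $\vartheta<1$.*

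*(iii) $\max_\lambda f_p(\lambda)\to\infty$ and $\min_\lambda f_p(\lambda)\to0$ as $p\to\infty$ through all integers.*

**Remark 1.** Neither exponent can exceed $1$. For $f\in\mathcal F$, it is known that $f_p\to f$ uniformly in each of two cases: when $\sum|\gamma_t|<\infty$ (Baxter, 1962), and when (i) holds with $\mu>1$ (Szegő, 1975, Theorem 12.1.3). For fixed $p$ and ergodic data, $\hat f_p\to f_p$ uniformly in probability. In either case, therefore, a sufficiently slowly increasing order makes both estimators consistent. Ambroladze's example has property (i), but it gives divergence along a subsequence.

We now drop continuity and ask how fast the error can grow at all orders simultaneously. Let $\alpha_k$ be the partial autocorrelation at lag $k$, with $\alpha_0=1$, and put

$$d_p=\max_{0\le j\le p}\frac1{j+1}\sum_{k=0}^j|\alpha_{p-k}|\in[1/N,1].$$

**Lemma 3.** *If $a\le w\le b$, then $M_p(w)\le C(Nd_p)^\nu$. The constant $C$ depends only on $(a,b)$ and is locally bounded in $(a,b)$.*

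**Theorem 2.** *(i) Every $f\in\mathcal F$ satisfies*

$$\sum_{p\ge1}p^{-2}\|f_p-f\|_\infty^{2/\nu}\le C(F_1,F_2).$$

*(ii) Conversely, let $R_p$ be positive and nondecreasing, with $\sum_pp^{-2}R_p^{2/\nu}<\infty$. Then some $f\in\mathcal F$ satisfies $\|f_p-f\|_\infty\ge R_p$ for all large $p$.*

**Remark 2.** In particular, a single density in $\mathcal F$ can have error at least $\{p/(\log p)^x\}^{\nu/2}$ at every large order if and only if $x>1$. For $F_2/F_1=2,10,100$, the exponent $\nu/2$ is about $0.07$, $0.22$ and $0.36$. By Lemma 1, the same criterion describes the growth along the full sequence of $\max|\varphi|^2$.

## 4 Inconsistency of the AR-based autocovariance matrix estimator

From now on the data are Gaussian. For an integer interval $S$, write

$$e_S(\lambda)=\sum_{k\in S}(\hat\gamma_k-E\hat\gamma_k)e^{ik\lambda}.$$

**Lemma 4.** *Let the series be Gaussian with $f\in\mathcal F$. For each $p<n$ there is a real function $e_0$ with $\|e_0\|_\infty\le9bN/n$ such that $w+e_0$ has Fourier coefficients $E\hat\gamma_k$ for $|k|\le p$.*

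*Fix $K\ge1$ and put $T=\lceil Kn/\log n\rceil$. There is $C=C(a,b,K)$ such that, with probability tending to one:*

*(i) for all intervals $S\subset[-T,T]$, we have $\|e_S\|_\infty\le C\sqrt{|S|\log n/n}$, and the mean of $|e_S|^2$ over every arc of length at least $(\log n)^3/n$ is at most $C/\log n$;*

*(ii) the eigenvalues of $\Gamma_T(\hat w)$ lie in $[1/C,C]$;*

*(iii) $\rho(\Gamma_T(\hat w))\ge aK/4$.*

Part (iii) uses the largest periodogram ordinate, as in Theorem 2 of Xiao and Wu (2012). It shows that noise ruins the orders far above $n/\log n$. The packets ruin all the other large orders.

**Theorem 3.** *Let the series be Gaussian with the spectral density constructed for Theorem 1, for any $0<\mu<1$. For every $R>0$ there is a $p_0$ such that*

$$\lim_{n\to\infty}P\Big(\min_{p_0\le p<n}\rho(\hat\Gamma_{n,p}-\Gamma_n)\ge R\Big)=1.\tag{7}$$

*Moreover, for some $c>0$,*

$$\lim_{n\to\infty}P\Big(\min_{0\le p<n}\rho(\hat\Gamma_{n,p}-\Gamma_n)\ge c\Big)=1.\tag{8}$$

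*Hence no random order $\hat p<n$ makes $\hat\Gamma_{n,\hat p}$ consistent in operator norm, or $\hat f_{\hat p}$ uniformly consistent. If $\hat p\to\infty$ in probability, then both errors tend to infinity in probability.*

**Remark 3.** The series itself is not hard to estimate. Consider the trapezoidal taper with banding parameter $l\to\infty$, where $l\log n/n\to0$. The symbol of the tapered matrix is a de la Vallée Poussin mean of $w+e_0+e_{[-2l,2l]}$. By Lemma 4, it converges uniformly in probability to $w$ for every continuous $f\in\mathcal F$.

The rates of Theorem 2 also survive sampling, over a range of orders wider than that of Wang and Politis (2021).

**Theorem 4.** *Let the series be Gaussian.*

*(i) If $f\in\mathcal F$, then with probability tending to one,*

$$\sum_{1\le p\le n^{2/3}}p^{-2}\|\hat f_p-f\|_\infty^{2/\nu}\le C(F_1,F_2).$$

*(ii) Let $R_p$ be as in Theorem 2(ii), and let $f$ be the density constructed for it. There is a $p_0$ such that, with probability tending to one, $\rho(\hat\Gamma_{n,p}-\Gamma_n)\ge R_p$ for all $p_0\le p\le n^{2/3}$.*

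## 5 Discussion

If one asks only that some order sequence be consistent, the condition $\vartheta>3/2$ can be relaxed to $\vartheta>1$, by Remark 1. Theorem 3 shows that it cannot be relaxed to any $\vartheta<1$, even for causal Gaussian series with $F_2/F_1$ arbitrarily close to one.

Wang and Politis (2021) choose the order by AIC or by a partial autocorrelation rule, and suggest looking for a rule tailored to the AR-based estimators. Theorem 3 applies to all such rules. None of them can give the AR matrix estimator the range of validity of the tapered one.

We have not decided the endpoint cases $\vartheta=1$ and $\mu=1$, and we do not claim that the range $p\le n^{2/3}$ in Theorem 4 is optimal. Our results concern Yule–Walker fits; least squares and Burg fits are not treated.

## Appendices

### Preliminaries

Write $\zeta=e^{i\lambda}$, let $\int$ denote integration against $d\lambda/2\pi$, and let $P_z=(1-|z|^2)/|\zeta-z|^2$. The total variation on the circle is denoted by $V$. For a polynomial $R$ of degree $k$ we use Bernstein's inequalities: $\|R'\|\le k\|R\|$ in $L^2$ and $L^\infty$, and $\max_{|z|=x}|R|\ge x^k\|R\|_\infty$ for $x<1$. These and the other classical tools used below are in Zygmund (2002).

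Put
$$\varphi^*(z)=z^p\overline{\varphi(1/\bar z)},\qquad B=z\varphi/\varphi^*,\qquad \mathcal M=\operatorname{span}(\zeta,\dots,\zeta^p).$$
We need the following standard facts (Simon, 2005, Chapters 1 and 2).

- The polynomial $\varphi^*$ has no zeros in the closed disc, so $B$ is a Blaschke product with $B(0)=0$.
- The weights $g$ and $v$ have the same Fourier coefficients for $|k|\le p$.
- The residuals of $1$ and $\zeta^N$ after projection on $\mathcal M$ in $L^2(v)$ are the same positive multiple of $\varphi^*$ and $\zeta\varphi$.
- (Christoffel–Darboux) $|\varphi^*(z)|^2(1-|B(z)|^2)=(1-|z|^2)\max_{\deg R\le p}|R(z)|^2/\int|R|^2v$.

Under (5), the last formula gives

$$(1-|z|^{2N})/\Omega\le|\varphi^*(z)|^2(1-|B(z)|^2)\le\Omega,\qquad|z|<1.\tag{9}$$

Let $D$ be a polynomial of degree at most $p$, and put $D^*=\zeta^p\bar D$. For $k\ge1$, the function $B^k|D|^2g=\zeta^k\varphi^{k-1}DD^*/(\varphi^*)^{k+1}$ is analytic and vanishes at $0$, so its integral is zero. Thus $B$ maps the measure $|D|^2g\,d\lambda$ to a uniform measure. For every bounded Borel function $Y$,

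$$\int Y(B)|D|^2g=\int Y\cdot\int|D|^2v .\tag{10}$$

Taking $D=\varphi$ gives $\int Y(B)=\int Y$.

If $|z|^N\le1/2$, the polynomial $D_z=(1-|z|^2)^{1/2}\sum_{k=0}^p(\bar z\zeta)^k$ satisfies

$$P_z/4\le|D_z|^2\le4P_z .\tag{11}$$

For $|\omega|=1$, put $Q=\omega\varphi^*+\bar\omega\zeta\varphi$. Then $Q=\zeta^N\bar Q$ on the circle, and $Q\perp\mathcal M$ in $L^2(v)$. We claim that, under (5),

$$|Q(z)|^2\le\int|Q|^2P_z\le C|Q(z)|^2\qquad\text{if }|z|^N\le1/2.\tag{12}$$

The first inequality is subharmonicity. For the second, solve $y+\bar yz^N=Q(z)$, so that $|y|\le2|Q(z)|$. The polynomial $R=Q-y-\bar y\zeta^N$ vanishes at $z$ and equals $\zeta^N\bar R$. It is therefore $(\zeta-z)(1-\bar z\zeta)$ times a polynomial of degree at most $N-2$, and so $RP_z\in\mathcal M$. Hence

$$\int|Q|^2P_zv=\int\bar Q(y+\bar y\zeta^N)P_zv .$$

Cauchy–Schwarz gives $\int|Q|^2P_zv\le4|y|^2\int P_zv$. Now use (11), and apply (5) to the polynomials $QD_z$ and $D_z$. This proves (12).

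### Lemma 1

*Proof.* Write $M=M_p(v)$. Divide the left inequality in (9) by $1-|z|^2$ and let $|z|\to1$. This gives $|\varphi|^2|B'|\ge N/\Omega$ on the circle. Bernstein's inequality gives $|B'|\le2NM^{1/2}/|\varphi|$. Hence $g\le4\Omega^2M$.

Next choose $z$ with $|z|^N=1/2$ and $|\varphi^*(z)|^2\ge M/4$. By (9),

$$\int|B-B(z)|^2P_z=1-|B(z)|^2\le4\Omega/M .$$

By (10), (11) and (5),

$$\frac1{4\Omega}\le\int|B-B(z)|^2|D_z|^2g\le\frac{16\Omega}M\|g\|_\infty .$$

Thus $\|g\|_\infty\ge cM$, and $|\varphi|\le CM^{-1/2}$ at some frequency $\lambda_1$.

Since $|\varphi'|\le NM^{1/2}$, we have $g\ge cM$ for $|\lambda-\lambda_1|\le1/(NM)$. The integral of $g$ against the Fejér kernel $n^{-1}|\sum_{k=0}^{n-1}e^{ik(\lambda-\lambda_1)}|^2$ is a Rayleigh quotient of $\Gamma_n(g)$. This kernel is at least $n/2$ for $|\lambda-\lambda_1|\le1/n$. Therefore $\rho(\Gamma_n(g))\ge cnM\min\{1/n,1/(NM)\}$. □

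### Lemma 2

*Proof.* Rotate the circle so that $\lambda_0=0$. Let $I=[-Lh,Lh]$, and extend $s$ by $-1$ outside $I$. Put $r=\sin\pi\sigma$ and $\varepsilon=1/(\ell h)\le1$, and let $\Delta$ be the bracket in (6).

*Step 1: a test function.* The map

$$\xi(z)=i\,\frac{1-ze^{-ih}}{z-e^{-ih}}$$

takes the disc onto the right half-plane. On the circle,

$$\xi=it,\qquad t=\frac{\sin((h-\lambda)/2)}{\sin((h+\lambda)/2)},\qquad\operatorname{sgn}t=s .$$

We have $\xi(z_0)=1$ at $z_0=\cos h/(1+\sin h)$, and $1-Ch\le z_0\le e^{-h}$. Since $Nh\ge4$, it follows that $z_0^N\le1/2$. Write $P=P_{z_0}$. The measure $P\,d\lambda/2\pi$ corresponds to $dt/\{\pi(1+t^2)\}$, and

$$\|P\|_\infty+V(P)\le C/h,\qquad\int_{I^c}P\le C/L .$$

Choose $\omega$ with $\bar\omega^2B(z_0)\ge0$. By (9), $|Q(z_0)|\ge|\varphi^*(z_0)|\ge c$. By (12) and Cauchy–Schwarz,

$$\int|Q|P\le C|Q(z_0)|,\qquad\int_{I^c}|Q|P\le CL^{-1/2}|Q(z_0)| .\tag{13}$$

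Define

$$\xi_\varepsilon=\frac{\xi+\varepsilon}{1+\varepsilon},\qquad G=\xi_\varepsilon^{-\sigma}-\xi_\varepsilon^{\sigma-1},\qquad A=GP .$$

Fractional powers are the classical solutions of Riemann–Hilbert problems with a jump. Aptekarev, Denisov and Tulyakov (2016) and Denisov (2016) use them to build the polynomial itself; here they serve as test functions.

The function $G$ is bounded and analytic, and it vanishes at $z_0$. Since $P=(1-z_0^2)\zeta/\{(\zeta-z_0)(1-z_0\zeta)\}$, the function $A$ has only positive frequencies. From $|\xi_\varepsilon|\asymp|t|+\varepsilon$ and $\sigma<1/2$ we get

$$\|G\|_\infty+V(G)\le C\varepsilon^{\sigma-1},\qquad|G|\le C(1+1/|t|).$$

Consequently,

$$\|A\|_1\le C/\sigma,\qquad\|A\|_\infty+V(A)\le C\ell\varepsilon^\sigma,\tag{14}$$

$$|G|\le C\ \text{ on }I^c,\qquad|\lambda-h|\,|G|\le CLh\ \text{ on }I.\tag{15}$$

*Step 2: orthogonality.* Let $J$ be a Jackson kernel of degree at most $\ell$, so that $\|F-J*F\|_1\le CV(F)/\ell$ for every $F$ of bounded variation. The function $A_\ell=J*A$ has frequencies in $[1,\ell]$. Hence $A_\ell(1-e'/W_0)\in\mathcal M$. Its product with $\bar Q$ has frequencies in $[-p,p]$, so

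$$\int\bar QA_\ell(1-e'/W_0)(w+e_0+e)=0 .$$

The product $\bar QA_\ell(e-e'-e'')$ has only negative frequencies and integrates to zero. Therefore

$$\int\bar QA_\ell(w+E)=0,\qquad E=e_0+e''-e'(w-W_0+e_0+e)/W_0 .$$

As $\|E\|_\infty\le C$, (14) gives

$$\Big|\int\bar QAw\Big|\le C\|Q\|_\infty\Big(\varepsilon^\sigma+\int|AE|\Big).$$

To bound the last integral, divide the circle into $\ell$ equal arcs. If $|Y|$ has mean at most $y$ on each of them, then $\int|FY|\le y(\|F\|_1+V(F)/\ell)$. With $F=A$, this yields $\int|Ae'e|\le C\eta^2/\sigma$ and $\int|Ae'|\le C\eta/\sigma$. With $F=P$, it yields $\int P|e'|\le C\eta$.

On $I$ we have $|w-W_0|\le C\sigma$, and on $I^c$ we have $|A|\le CP$. Hence $\int|Ae'(w-W_0)|\le C\eta$. The terms of $E$ containing $e_0$ or $e''$ are bounded using $\|A\|_1\le C/\sigma$. Altogether,

$$\Big|\int\bar QAw\Big|\le C\|Q\|_\infty\Delta .\tag{16}$$

*Step 3: only one harmonic matters.* For each fixed $s=\pm1$, put

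$$F_s=\bar Q\,\{W(m\lambda-s\pi/2)-W_0+isW_1\zeta^m\}.$$

This function is bounded by $C\|Q\|_\infty$, and its frequencies lie in $(-\infty,-m]\cup[2m-N,\infty)$. Since $|m-N|\le1/(L^2h)\le N/16$, they avoid $[-\ell,\ell]$.

Let $I_s$ be the part of $I$ with sign $s$. We may subtract $J*(A1_{I_s})$ from $A1_{I_s}$ without changing its integral against $F_s$. By (14), this shows that $|\int_{I_s}F_sA|\le C\|Q\|_\infty\varepsilon^\sigma$. On $I_s$, (3) and $\zeta^N\bar Q=Q$ give

$$\bar Qw=W_0(\bar Q-isr\zeta^{m-N}Q)+F_s .$$

Put $u=e^{i(m-N)h/2}$. By (15), $|\zeta^{m-N}-u^2|\,|A|\le CP/L$ on $I$. We replace $\zeta^{m-N}$ by $u^2$, and use (13) both for this error and for the integrals over $I^c$. Then (16) becomes

$$\Big|\int(\overline{uQ}-isr\,uQ)A\Big|\le C\|Q\|_\infty\Delta+CL^{-1/2}|Q(z_0)| .\tag{17}$$

*Step 4: evaluation at $z_0$.* On the circle, $\arg\xi_\varepsilon=s\pi/2+O(\varepsilon/(|t|+\varepsilon))$. So, for $0<y<1$,

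$$\overline{\xi_\varepsilon^{-y}}=e^{is\pi y}\xi_\varepsilon^{-y}+O\big(y\varepsilon(|t|+\varepsilon)^{-y-1}\big).$$

The remainder has integral $O(\varepsilon^{1-y})$ against $P$. Take $y=\sigma$ and $y=1-\sigma$. Both have $\sin\pi y=r$, and their cosines are opposite. Hence

$$\bar G-isrG=\cos(\pi\sigma)\,(\xi_\varepsilon^{-\sigma}+\xi_\varepsilon^{\sigma-1})\tag{18}$$

up to a remainder whose modulus has integral $O(\varepsilon^\sigma)$ against $P$. The right side of (18) is analytic. By the Poisson formula, the real part of the integral in (17) is

$$\operatorname{Re}\int uQ(\bar G-isrG)P=2\cos(\pi\sigma)\operatorname{Re}\{uQ(z_0)\}+O(\|Q\|_\infty\varepsilon^\sigma).$$

Since $|u-1|\le L^{-2}$, it follows that $|\operatorname{Re}Q(z_0)|$ is at most a constant times the right side of (17).

*Step 5: the second phase reversal.* Keep the same $Q$, and repeat the argument with $1/\xi$ in place of $\xi$. The roles of $h$ and $-h$ are exchanged, so (17) holds for the new $A$ with $\bar u$ in place of $u$. In (18), the left side becomes $\bar G+isrG$. Now

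$$\operatorname{Im}\int(u\bar Q-isr\,\bar uQ)A=-\operatorname{Im}\int\bar uQ(\bar G+isrG)P,$$

so we obtain the same bound for $|\operatorname{Im}Q(z_0)|$. Thus

$$|Q(z_0)|\le C\|Q\|_\infty\Delta+CL^{-1/2}|Q(z_0)| .$$

For $L\ge L_0$, the last term can be absorbed on the left. Since $|Q(z_0)|\ge c$ and $\|Q\|_\infty\le2M_p(v)^{1/2}$, (6) follows. □

### Theorem 1

*Proof.* In generation $j$, use the cosine profile with

$$\sigma_j=j^{-\mu},\qquad L_j=j,\qquad\Lambda_j=\exp(j^{(1+\mu)/2}).\tag{19}$$

Condition (4) holds. On a packet, $w-(a+b)/2$ is a multiple of $s\sin m(\lambda-\lambda_0)$. This vanishes at the ends of the arc and where $s$ changes sign. Hence $w-(a+b)/2=\sum_jw_j$, where the $w_j$ live on disjoint sets of measure $2^{-j+o(j)}$. They satisfy $|w_j|\le Cj^{-\mu}$ and have Lipschitz constants at most $Cj^{-\mu}2^j$. Therefore

$$|w(\lambda+x)-w(\lambda)|\le C\sup_jj^{-\mu}\min(1,2^j|x|),$$

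which gives (i).

Similarly, for every $\theta<1$,

$$\|w(\cdot+x)-w\|_1\le C\sum_j2^{-j+o(j)}\min(1,2^j|x|)=O(|x|^\theta).$$

Since $a\le w\le b$, the increments of $w$ and of $\log w$ are $O(|x|^{\theta/q})$ in $L^q$ for each $q>1$. By the theorem of M. Riesz, the same holds for the conjugate function $\widetilde{\log w}$. It then holds for

$$\sum_k\psi_k\zeta^k=\sqrt w\,\exp\big(\tfrac i2\widetilde{\log w}\big).$$

The $t$-th Fourier coefficient of a function is at most half the $L^1$ norm of its increment with $x=\pi/t$. Taking $\theta$ and $q$ close to $1$ proves (ii).

Finally, let $2^j\le N<2^{j+1}$ with $j$ large. Apply Lemma 2 with $v=w$, $e_0=e=0$ and $\ell=\lfloor N/4\rfloor$. Then $\ell h\ge\Lambda_j/16$, and so

$$M_p(w)\ge c\Lambda_j^{2\sigma_j}.\tag{20}$$

The right side equals $c\exp(2j^{(1-\mu)/2})$, which tends to infinity. Since $\min 2\pi f_p=1/M_p(w)$, Lemma 1 gives (iii). □

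### Lemma 3

*Proof.* Weights need not be even in this proof. For a weight $v$, put $\alpha_N(v)=\int B|\varphi|^2v$. This is the correlation between the residuals of $\zeta^N$ and $1$ after projection on $\mathcal M$.

*Step 1: a bound on partial autocorrelations.* Fix a polynomial $D$ of degree at most $p$ without zeros on the circle. We show that

$$|\alpha_N(w/|D|^2)|\le\cos\tau\qquad\text{whenever }a\le w\le b .\tag{21}$$

The left side depends continuously on finitely many moments. By weak-* compactness, it attains its maximum at some $w$. For this $w$, put $v=w/|D|^2$ and write $\alpha_N(v)=\omega\cos\theta$, with $|\omega|=1$ and $0<\theta\le\pi/2$. Let

$$S_\pm=\min_{R\in\mathcal M}\int|1\pm\bar\omega\zeta^N+R|^2v .$$

For any weight, $S_+/S_-=(1+\operatorname{Re}\bar\omega\alpha_N)/(1-\operatorname{Re}\bar\omega\alpha_N)$. So our $w$ also maximizes $S_+/S_-$.

The minimizing polynomials are a common multiple of $\varphi^*(1\pm\bar\omega B)$, and their own variation does not affect first derivatives. Thus the derivative of $\log(S_+/S_-)$ in the direction $\dot w$ is

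$$\frac2{\sin^2\theta}\int(\operatorname{Re}\bar\omega B-\cos\theta)\,y\,\dot w,\qquad y=|\varphi/D|^2 .$$

The bracket vanishes at only finitely many points. Maximality therefore forces $w=Y(B)$ almost everywhere, where $Y(\zeta)=b$ if $\operatorname{Re}\bar\omega\zeta>\cos\theta$, and $Y(\zeta)=a$ otherwise.

Put $Y_0=\int Y=a+(b-a)\theta/\pi$. The normalization of $\varphi$ and (10) give

$$\int wy=1,\qquad\int w=Y_0,\qquad\int w/y=Y_0\int|D|^2v=Y_0^2 .$$

This is the equality case of Cauchy–Schwarz, so $y\equiv1/Y_0$. Using (10) again,

$$\cos\theta=\frac1{Y_0}\int\bar\omega B\,Y(B)=\frac{(b-a)\sin\theta}{\pi a+(b-a)\theta}.$$

By (2), this means $\theta=\tau$, which proves (21).

*Step 2: a sector condition.* Now let $v=w$ be the weight in the lemma, and take $Q$ with any $\omega$. The function $\bar Qw$ has no frequencies in $[-p,-1]$, and it is invariant under $F\mapsto\bar\zeta^N\bar F$. Hence $\bar Qw=U+\bar\zeta^N\bar U$ with $U\in H^2$. The analytic function $H=QU$ satisfies

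$$2\operatorname{Re}H(z)=\int|Q|^2wP_z>0 .\tag{22}$$

Fix $z$ with $|z|^N\le1/2$. Give the polynomials of degree at most $N$ the inner product of $L^2(wP_z)$, and write $R^\#=\zeta^N\bar R$. Let $k_1$ represent the functional $R\mapsto R(z)$. Then $k_2=k_1^\#$ has the same norm and represents $R\mapsto\overline{R^\#(z)}$. Since

$$\langle R,Q\rangle=R(z)U(z)+\overline{R^\#(z)U(z)},$$

we have $Q=\overline{U(z)}k_1+U(z)k_2$. Evaluating at $z$ gives

$$H(z)=|U(z)|^2\|k_1\|^2+U(z)^2\langle k_2,k_1\rangle .$$

Therefore $|\arg H(z)|\le\arcsin\varrho$, where $\varrho=|\langle k_2,k_1\rangle|/\|k_1\|^2$.

Let $\phi(\zeta)=(\zeta+z)/(1+\bar z\zeta)$. The map $R\mapsto(1+\bar z\zeta)^NR\circ\phi$ is an isometry onto the polynomials of degree at most $N$ with weight

$$v_z=(w\circ\phi)/|1+\bar z\zeta|^{2N}.$$

It turns the two functionals into the constant and leading coefficients. Their representers form the basis of $\mathcal M^\perp$ dual to the residuals of $1$ and $\zeta^N$. The two $2\times2$ Gram matrices are inverse to each other, so $\varrho=|\alpha_N(v_z)|$.

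The polynomial $D=(1+\bar z\zeta)^N-\bar z^N(\zeta+z)^N$ has degree at most $p$. On the circle, $|D|/|1+\bar z\zeta|^N$ lies between $1-|z|^N$ and $1+|z|^N$. So (21) applies to $v_z$, with $a(1-|z|^N)^2$ and $b(1+|z|^N)^2$ in place of $a$ and $b$. Since $\tau$ is a smooth positive function of $b/a$,

$$|\arg H(z)|\le\min\Big\{\frac{\pi\nu}2+C|z|^N,\ \frac\pi2-c\Big\}.\tag{23}$$

Together with (22) and (12), this also shows that $|H(z)|\asymp|Q(z)|^2$ for $|z|^N\le1/2$.

*Step 3: no growth away from the circle.* Let $b_k=\varphi_k/\varphi_k^*$, where $\varphi_k$ is the orthonormal polynomial of degree $k$. The Szegő (Levinson) recursion reads

$$b_k=\frac{zb_{k-1}-\alpha_k}{1-\bar\alpha_kzb_{k-1}},\qquad b_0=1 .$$

It implies $|b_k|\le|z||b_{k-1}|+|\alpha_k|$ in the disc. Iterating and summing by parts,

$$|B(z)|\le|z|\sum_{k=0}^p|\alpha_{p-k}||z|^k\le\frac{|z|\,d_p}{1-|z|}.$$

Put $x_0=\max(0,1-2d_p)$. For $|z|\le x_0$ we have $|B(z)|\le1/2$ and $|z|^N\le1/2$. By (9) and Step 2, $|H(z)|\le C$ there.

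*Step 4: growth near the circle.* Put $x_1=1-1/N\ge x_0$, and define

$$\chi(z)=z\exp\{-(1+\sqrt{N(1-z)})/N\}.$$

Then $|\chi(z)|\le e^{-1/N}|z|$ in the closed disc, and $|\chi(e^{i\lambda})|^N\le e^{-c\sqrt{N|\lambda|}}$ for $|\lambda|\le\pi$. For $|\zeta_1|=1$, apply the Schwarz formula to $F(z)=\log H(\zeta_1\chi(z))$:

$$\operatorname{Re}F(x_1)-\operatorname{Re}F(x_0)=\int(q_{x_1}-q_{x_0})\operatorname{Im}F,\qquad q_x=\frac{2x\sin\lambda}{1-2x\cos\lambda+x^2}.$$

The kernel $q_x$ has the sign of $\sin\lambda$, and its modulus increases with $x$. Moreover,

$$\int|q_x|=\frac2\pi\log\frac{1+x}{1-x},\qquad|q_{x_1}|\le2N .$$

By (23), therefore,

$$\operatorname{Re}F(x_1)-\operatorname{Re}F(x_0)\le\nu\log\{2N(1-x_0)\}+CN\int e^{-c\sqrt{N|\lambda|}}\le\nu\log(Nd_p)+C .$$

With Step 3, this gives $|Q(z)|^2\le C(Nd_p)^\nu$ on the circle $|z|=\chi(x_1)$. Since $\chi(x_1)^N\ge e^{-2}/4$, the same bound holds on the unit circle with a larger constant. Taking $\omega=1$ and $\omega=i$ then bounds $\varphi^*$. □

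### Theorem 2

*Proof.* (i) The prediction error variance $\gamma_0\prod_{k=1}^p(1-|\alpha_k|^2)$ is at least $a$, and $\gamma_0\le b$. Hence $\sum_{k\ge0}|\alpha_k|^2\le1+\log(b/a)$. The Hardy–Littlewood maximal inequality gives $\sum_pd_p^2\le C$. By Lemmas 1 and 3, $\|f_p-f\|_\infty\le C(Nd_p)^\nu$, and the claim follows.

(ii) By monotonicity, $\sum_j2^{-j}R_{2^{j+1}}^{2/\nu}<\infty$. Choose integers $L_j\to\infty$ so slowly that $\sum_j2^{-j}L_j^5R_{2^{j+1}}^{2/\nu}<\infty$, and put $\Lambda_j=L_jR_{2^{j+1}}^{1/\nu}$. Then (4) holds.

Use the step profile in every generation. The argument for (20), now with $\sigma_j=\nu/2$, gives

$$M_p(w)\ge c\Lambda_j^\nu\ge cL_j^\nu R_p\qquad\text{for }2^j\le N<2^{j+1}\text{ and large }j .$$

Since $L_j\to\infty$ and $f\le F_2$, Lemma 1 completes the proof. □

### Lemma 4

*Proof.* Centering changes the matrix of the quadratic form $n\hat\gamma_k$ by a matrix of rank at most $2$ and norm at most $2$. Since $\rho(\Gamma_n)\le b$,

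$$E\hat\gamma_k=(1-|k|/n)\gamma_k+r_k,\qquad|r_k|\le4b/n .$$

Let $w^{(N)}$ be the Fejér mean of $w$ with multipliers $(1-|k|/N)_+$. Then

$$e_0=\frac Nn(w^{(N)}-w)+\sum_{|k|\le p}r_k\zeta^k$$

has the required properties.

(i) Put $q=\lceil\log n\rceil$. For a standard normal vector $Z$ and a matrix $A$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$\|Z'AZ-EZ'AZ\|_{L^q}\le C(\sqrt q\,\|A\|_F+q\rho(A)).$$

An $n\times n$ Toeplitz matrix with entries $c_k$, $|k|\le T$, has Frobenius norm at most $\sqrt n\,\|c\|_2$ and operator norm at most $\sqrt{2T+1}\,\|c\|_2$. As $qT\le Cn$,

$$\Big\|\sum_{|k|\le T}c_k(\hat\gamma_k-E\hat\gamma_k)\Big\|_{L^q}\le C\|c\|_2\sqrt{q/n}.\tag{24}$$

A random variable exceeds $e^{10}$ times its $L^q$ norm with probability at most $n^{-10}$. Take a union bound over the $O(n^2)$ intervals $S$ and a grid of mesh $1/(2T)$. Bernstein's inequality then gives the stated bound on $\|e_S\|_\infty$.

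For the local means, let $x=2\pi/(2T+1)$. For a unit vector $u\in\mathbb C^q$, the sum $\sum_{j=1}^qu_je_S(\lambda+jx)$ has the form in (24), with $\|c\|_2^2\le2T+1$ by Parseval's identity. The unit sphere has a $1/2$-net with at most $25^q$ points. Hence

$$\Big\|\Big(\sum_{j=1}^q|e_S(\lambda+jx)|^2\Big)^{1/2}\Big\|_{L^q}\le50\,C\sqrt{(2T+1)q/n}\le C .$$

Average the square over $\lambda$ in an interval of length $x$. It follows that the mean of $|e_S|^2$ over an arc of length $qx$ has $L^{q/2}$ norm at most $C/q$. Apply Markov's inequality, and take a union bound over $S$ and over a cover of the circle by consecutive arcs of this length. Since $qx\le(\log n)^3/n$ for large $n$, this proves (i).

(ii) and (iii). The upper bound in (ii) holds because $\Gamma_T(\hat w)=\Gamma_T(w+e_0+e_{[-T,T]})$, with $e_0$ taken for $p=T$.

For the lower bounds, let $\lambda_j=2\pi j/n$, and let $R$ be a polynomial of degree less than $T$. The product $R\sum_t(X_t-\bar X)\zeta^t$ spans at most $2n$ consecutive frequencies. Folding them modulo $n$ gives

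$$\int|R|^2\hat w\ge\frac1{2n}\sum_{j=0}^{n-1}|R(e^{i\lambda_j})|^2\hat w(\lambda_j).\tag{25}$$

Since $w\ge a$, we may write $X=X'+\sqrt aZ$, with $Z$ standard Gaussian white noise independent of $X'$. Given $X'$, the variables $\hat w(\lambda_j)/a$ with $0<j<n/2$ are independent. Each is the squared modulus of a shifted standard complex normal variable, and so is stochastically at least a standard exponential variable.

In particular, with probability tending to one, some $\hat w(\lambda_j)$ exceeds $(a/2)\log n$. Taking $R=T^{-1/2}\sum_{k=0}^{T-1}e^{-ik\lambda_j}\zeta^k$ in (25) proves (iii).

Next divide each of $(0,\pi)$ and $(-\pi,0)$ into $8T$ equal open arcs. For large $n$, each arc contains $k\ge n/(32T)\ge c\log n$ Fourier frequencies. The probability that $\hat w<ay$ at half or more of them is at most $2^ky^{k/2}$. This is at most $n^{-2}$ for a small enough $y=y(K)>0$. So, with probability tending to one, (25) gives

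$$\int|R|^2\hat w\ge c\int R_{\min}^2\qquad\text{for all }R,$$

where $R_{\min}$ equals, on each arc, the infimum of $|R|$ over that arc. Finally,

$$\|\,|R|-R_{\min}\|_2\le\frac{\pi}{8T}\|R'\|_2\le\frac12\|R\|_2 .$$

This proves the lower bound in (ii). □

### Theorem 3

*Proof.* Choose $K\ge1$ with $aK/8\ge R+b$, and work on the event of Lemma 4. Since $\rho(\Gamma_n)\le b$, it suffices for (7) to show that $\rho(\hat\Gamma_{n,p})\ge R+b$.

Suppose first that $2N>T$. The matrix $\hat\Gamma_{n,p}$ contains $\Gamma_N(\hat w)$ as a principal submatrix. The norm of a nonnegative definite matrix is at most the sum of the norms of two complementary diagonal blocks. Hence

$$\rho(\hat\Gamma_{n,p})\ge\tfrac12\rho(\Gamma_T(\hat w))\ge aK/8 .$$

Now suppose that $2N\le T$ and $2^j\le N<2^{j+1}$. We apply Lemma 2 with $v=\hat w$, with $e_0$ from Lemma 4, and with

$$e=e_{[-p,p]},\qquad\ell=\lceil N\Lambda_j^{-1/2}\rceil .$$

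By Lemma 4, condition (5) and the boundedness assumptions hold with some $\Omega=\Omega(a,b,K)$. For large $j$, we have $L_j\ge L_0$, $\ell\le N/4$ and $\ell h\ge\Lambda_j^{1/2}/2$.

By (19), $\ell\le n/(\log n)^3$ for large $n$, uniformly in $p$; to see this, consider $N\le\sqrt n$ and $N>\sqrt n$ separately. Lemma 4 therefore gives

$$\|e_0\|_\infty+\|e''\|_\infty+\eta^2\le C/\log n .$$

Also $\sigma_j^{-1}\le C(\log n)^\mu$. Thus (6) yields

$$M_p(\hat w)^{-1/2}\le C\Big[\exp\big(-\tfrac12j^{(1-\mu)/2}\big)+(\log n)^{-1/2}+(\log n)^{\mu-1}\Big].$$

Moreover, $n/N\ge(\log n)/K$ for large $n$. By Lemma 1, $\rho(\hat\Gamma_{n,p})\ge R+b$ once $p\ge p_0$ and $n$ is large. This proves (7).

For (8), take $R=1$; only the finitely many orders $p<p_0$ remain. For each of them $f_p\ne f$, since otherwise all later approximations would equal $f$, contrary to Theorem 1(iii). So some autocovariance of $f_p$ differs from that of $f$. The corresponding entry of $\hat\Gamma_{n,p}-\Gamma_n$ converges in probability to a nonzero limit, and (8) follows. The assertions about $\hat f_{\hat p}$ follow from (1). □

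### Theorem 4

*Proof.* Work on the event of Lemma 4 with $K=1$.

(i) For large $n$, the $\hat\gamma_k$ with $|k|\le n^{2/3}$ are the Fourier coefficients of a single weight within $n^{-1/7}$ of $w$ in supremum norm. Apply Lemmas 1 and 3 to this weight. The exponent $\nu$ changes by $O(n^{-1/7})$. Since $1\le Nd_p\le n$, this changes $(Nd_p)^\nu$ by at most a bounded factor. The proof of Theorem 2(i) now applies.

(ii) Let $2^j\le N<2^{j+1}$. Use Lemma 2 with $v=\hat w$, $e=0$ and $\ell=\lfloor N/4\rfloor$, including both the bias and $e_{[-p,p]}$ in $e_0$. Then $\|e_0\|_\infty\le C\sqrt{p\log n/n}$. For $p$ large and $p\le n^{2/3}$, Lemmas 1 and 2 give

$$\rho(\hat\Gamma_{n,p})\ge c\min\Big\{L_j^\nu R_p,\ \frac{n^{1/3}}{\log n}\Big\}.$$

The assumptions on $R_p$ imply $R_p\le Cp^{\nu/2}\le Cn^{\nu/3}$, and $\nu<1$. The right side therefore exceeds $R_p+b$ for all $p_0\le p\le n^{2/3}$ when $n$ is large. □
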